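# Exact Renormalization of On-line Learning of Probability Distributions in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line density learning is solved at the border of ultraviolet convergence, where the prior is the two-dimensional free field and contains no length scale. For every coupling $0<g<8\pi$, Bayes' rule is a recursive kernel estimator, and it is efficient for smooth observables of any atomless source. As the number $N$ of examples grows, the posterior flows to a single fixed point, common to all continuous positive densities $Q^*$. The mean-square bin size is asymptotically $Z/(gNQ^*)$, and the learned log-density is $Z$ times the true one, where $Z=1+g/8\pi$. The one-loop renormalization group prediction is therefore exact.

A learner that has seen $N$ examples resolves its source only down to some length, and this length shrinks as $N$ grows. Learning thus resembles a renormalization group flow, and field theory is a natural language for it.

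Bialek, Callan and Strong [1] wrote an unknown density as $Q=e^{-\phi}$ and treated the Bayesian posterior as a theory of the field $\phi$. Aida [2] carried this over to on-line learning, with $N$ as the scale of a renormalization group. A one-loop calculation gave a local update rule, a running bin size, and an error independent of the true density. The prior there penalizes $\alpha$ derivatives in $D$ dimensions, with $2\alpha>D$ so that no ultraviolet divergence occurs. This restriction has been considered necessary, partly because it was unclear how a probability density could be renormalized [3].

Does the flow exist beyond perturbation theory, and does it reach a fixed point? The decisive case is $2\alpha=D$. There a bin holds a bounded number of examples, and no power of $N$ suppresses higher loops. We treat $D=2$, $\alpha=1$ rigorously, for every coupling $g$ at which the Wick-ordered prior exists. Theorem 1 describes the exact on-line rule for arbitrary data. Theorem 2 constructs the fixed point and shows that it renormalizes both the field and the squared bin size by
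$$Z=1+\frac{g}{8\pi}.\tag{1}$$

The examples $x_1,x_2,\dots$ lie on the round sphere $S\subset\mathbb R^3$ of unit area. We write $|x-y|$ for the chord, $\mu(h)=\int h\,d\mu$ and $\bar h=\int h\,dx$. Functions, including constants, are identified with measures. The Green's function $G_y(x)=G(x,y)=-\frac1{2\pi}\log|x-y|+\text{const}$ has mean zero and satisfies $-\Delta G_y=\delta_y-1$. The heat kernel is $p_s$, and
$$\Delta_x|x-y|^2=4-8\pi|x-y|^2 .\tag{2}$$
Constants $C$ may depend on $g$, on fixed test functions and, once it appears, on $Q^*$.

The prior is formally
$$P[Q]\propto\exp\Big[-\frac1{2g}\int|\nabla\phi|^2\Big],\qquad Q\propto e^{-\phi}.\tag{3}$$
To define it, let $X$ be the centered Gaussian field with covariance $gG$, and write $E_X$ for its expectation. Let $M_X=\lim e^{X_\epsilon-\frac12\operatorname{Var}X_\epsilon}dx$ be its Wick exponential, where $X_\epsilon$ is a circle average. This measure is nonzero exactly when $g<8\pi$ [4], which we assume throughout. We put $Q=M_X/M_X(1)$ and $\phi=-X$ up to a constant. Four known facts will be used.

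(F1) We have $E_XM_X=dx$, and $M_X(e^{gG_y})<\infty$ almost surely for each $y$. The mass of any cap has all negative moments, also for the Dirichlet field in a disc [5; 6, Lemma 3.3].

(F2) Shifting $X$ by a continuous $h\in H^1$ multiplies $M_X$ by $e^h$. For $H\ge0$ [7, Theorem 4],
$$E_X\!\int H(X,M_X,y)\,M_X(dy)=\int E_XH(X+gG_y,\,e^{gG_y}M_X,\,y)\,dy .$$

(F3) Let $\psi$ be a Möbius map with area Jacobian $J$. Then $X\circ\psi$ has the law of $X$ modulo constants, and the pull-back $\psi^*M_X$ is the Wick exponential of $X\circ\psi+Z\log J$ [6, Proposition 2.7].

(F4) Suppose that Gaussian fields on a square have covariances $\frac g{2\pi}\log\frac1{|x-y|\vee\epsilon}+O(1)$ which converge in $L^2$ as $\epsilon\to0$. Then the fields and their Wick exponentials, integrated against bounded functions, converge jointly in law, and the total masses have bounded negative moments. This is [7, Theorem 3], applied to the square roots of the covariance operators, together with Kahane's inequality [4].

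We next put the posterior into a family with general sources. A *source* $j$ is a bounded signed function plus finitely many atoms, each of weight in $[0,1]$, with total mass $|j|:=j(1)>0$. Define the average $\langle\cdot\rangle_j$ by
$$\Phi=X+gGj+c,\qquad M=e^{gGj+c}M_X,\qquad\text{weight }\ \Xi(j)^{-1}e^{|j|c-M(1)}\,dc\,P(dX),\tag{4}$$
where $c\in\mathbb R$. The normalization is
$$\Xi(j)=\Gamma(|j|)\,E_XY_j^{-|j|},\qquad Y_j=M_X(e^{gGj}).$$
This is Liouville theory, with action $\frac1{2g}\int|\nabla\Phi|^2+\int e^\Phi-\Phi(j)$. The mass $M(1)$ is Gamma$(|j|)$ and independent of $X$. We put $Q=M/M(1)$.

By (F2),
$$\Big\langle\int H(\Phi,M,y)\,M(dy)\Big\rangle_j=\int m_j(y)\,\langle H(\Phi,M,y)\rangle_{j+\delta_y}\,dy,\qquad m_j(y)=e^{gGj(y)}\frac{\Xi(j+\delta_y)}{\Xi(j)}.\tag{5}$$
This is Bayes' rule. By (F2) for the first example and (5) for the others, the posterior after $N$ examples is (4) with
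$$j_N=\sum_{i\le N}\delta_{x_i}=NP_N ,$$
and $\phi=-\Phi$ modulo constants. The predictive density is $Q_N=m_{j_N}/N$.

Let $u_j=\langle\Phi\rangle_j$, which lies in $L^2$ by (F1), and set
$$K_j(x,y)=u_{j+\delta_y}(x)-u_j(x),\qquad \bar K_j(y)=\int K_j(x,y)\,dx,$$
$$\Sigma_j(h,k)=\operatorname{Cov}_j(\Phi(h),\Phi(k)),\qquad \Sigma_j=\Sigma_j(1,1).$$
Thus $K_j(\cdot,y)$ is the update of the field caused by an example at $y$. Adding a bounded $k$ to $j$ tilts (4) by $e^{\Phi(k)}$, so $\Sigma_j(h,k)$ is the derivative of $u_j(h)$ in the direction $k$.

Atoms can be smoothed. As $s\to0$, we have $Gp_sj\to Gj$ off the atoms, and $-C_j\le Gp_sj\le Gj+C_j$. By (F1) and dominated convergence, $\Xi$ and the laws and means of $\Phi(h)$ and $M(h)$ converge.

The theory has two exact symmetries. First, the shift $\Phi\to\Phi+th$ with smooth $h$ gives the Ward identity
$$\langle\partial_hH\rangle_j=\big\langle H\,[M(h)-j(h)-g^{-1}\Phi(\Delta h)]\big\rangle_j .\tag{6}$$
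All moments of $\Phi(h)$ and $M(h)$ are finite, which justifies the differentiation for the observables used here. Taking $H=1$, and then $H=\Phi(k)$ together with (5), we obtain
$$m_j=j+g^{-1}\Delta u_j,\tag{7}$$
$$\iint k(x)K_j(x,y)m_j(y)h(y)\,dx\,dy=\int kh+g^{-1}\Sigma_j(k,\Delta h).\tag{8}$$

Second, under a Möbius map the field $\Phi'=\Phi\circ\psi+Z\log J$ obeys (4) with the source $j'=\psi^*j+\chi(J-1)$, where $\chi=8\pi Z/g$. In particular,
$$u_{j'}=u_j\circ\psi+Z\log J,\qquad m_{j'}=J\,m_j\circ\psi .\tag{9}$$
For smooth $j$ this follows from (F3): since $-\Delta\log J=8\pi(J-1)$, the Cameron–Martin factor of the shift $Z\log J$ is proportional to $e^{\chi\Phi'(J-1)}$. Smoothing gives the general case.

In place of the loop expansion we use the following inequalities. Inequalities between functions are meant almost everywhere.

**Lemma 1.** *Let $j\le j'$ be sources.*

*(i) For finitely many bounded $h\ge0$, the laws of the $\Phi(h)$ under $j$ and under $j'$ can be coupled in increasing order. In particular $u_j\le u_{j'}$.*

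*(ii) The map $j\mapsto u_j$ is concave.*

*(iii) If $k\ge0$ and $j'+k$ is a source, then $u_{j'+k}-u_{j'}\le u_{j+k}-u_j$.*

*(iv) We have $0\le\log m_{j'}-\log m_j\le u_{j'}-u_j$.*

*Proof.* Consider first a finite connected graph with weighted Laplacian $L$, and the Gibbs weight $\exp(-\frac12\Phi\cdot L\Phi-\sum a_ie^{\Phi_i}+j\cdot\Phi)$, where $a_i>0$ and $\sum j_i>0$. For all $j$, run
$$d\Phi=(-L\Phi-ae^\Phi+j)\,dt+\sqrt2\,dB$$
from $\Phi=0$ with the same noise. The derivatives with respect to $j$ in directions $k,k'$ vanish at time zero and satisfy
$$(\partial_t+L+ae^\Phi)\Phi_k=k,\qquad(\partial_t+L+ae^\Phi)\Phi_{kk'}=-ae^\Phi\Phi_k\Phi_{k'} .$$
The propagator of these equations preserves positivity. Hence $\Phi_k\ge0$ if $k\ge0$, and $\Phi_{kk'}\le0$ if $k=k'$ or if $k,k'\ge0$. The ergodic theorem gives (i)–(iii) on the graph.

In the continuum we may take the sources smooth. By dominated convergence we may also restrict the sources, the test functions and $M$ to a large square in a stereographic plane. Take the whole-plane lattice free field of mesh $\epsilon$ and integrate out the sites outside the square. The resulting form is a weighted Laplacian, namely that of the random walk observed only in the square.

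The increments of this field have variance $\frac g\pi\log(|x-y|/\epsilon)+\text{const}+o(1)$ as $|x-y|/\epsilon\to\infty$ [8]. So, once the average over the square is absorbed into $c$, (F4) applies. The change of Wick ordering and the area density only contribute positive weights $a_i$. The lattice laws and means therefore converge, which proves (i)–(iii).

For bounded $k\ge0$,
$$\log\langle e^{\Phi(k)}\rangle_{j'}-\log\langle e^{\Phi(k)}\rangle_j=\int_0^1(u_{j'+tk}-u_{j+tk})(k)\,dt ,$$
which lies between $0$ and $(u_{j'}-u_j)(k)$. Also $\langle e^{\Phi(k)}\rangle_j=e^{\frac g2k(Gk)+g\,k(Gj)}\,\Xi(j+k)/\Xi(j)$. Taking $k=p_s(\cdot,y)$ and $s\to0$ proves (iv). ∎

It follows that $K_j$ and $\Sigma_j$ are nonnegative and decrease with $j$. Since $\Sigma_j(h,k)\ge0$ for $h,k\ge0$, we also have
$$|\Sigma_j(h,k)|\le\|h\|_\infty\|k\|_\infty\Sigma_j .\tag{10}$$

We can now find how the constant mode runs with the size of the source.

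**Lemma 2.** *(i) If $|j|\ge1$, then $\bar u_j\le Z\log|j|+C$.*

*(ii) If $v\in L^1$ and $1-g^{-1}\Delta v\le j$ as distributions, then $\bar u_j\ge\bar v-\log\int e^v-C$.*

*Proof.* For a constant source $n$, the mean field is the constant $f(n)=(\log\Xi)'(n)$, which increases with $n$. For smooth $j$ with $|j|=n$, concavity and rotation invariance give
$$\bar u_j\le f(n)+\Sigma_n(1,j-n)=f(n).$$
Smoothing extends this to all $j$, so it remains to bound $f$.

Apply (9) to $j=1$. By Lemma 1(i), $f(1)+Z\log J\le f((1+\chi)\max J)$. Since $\max J\ge1$ is arbitrary, $f(n)\ge Z\log n-C$ for $n\ge1$. Hence $\log\Xi(n)\ge Zn\log n-Cn$.

For the reverse bound let $n$ be large, and choose a maximal family of disjoint caps $B_i$ of radius $r=n^{-1/2}$. The Voronoi cells of their centers have areas $w_i\asymp1/n$. They lie in the doubled caps $2B_i$, which have bounded overlap.

By the Markov property, $X=X_0+\sum_i(X_i-\bar X_i)$ with independent terms. Here $X_i$ is a Dirichlet field in $B_i$, while $X_0$ has $\bar X_0=0$ and is harmonic in each cap. On $\frac12B_i$ we have $M_X=\exp(X_0-\sum_l\bar X_l)M_i$, where $M_i$ is a measure on $\frac12B_i$ determined by $X_i$. Rescaling $B_i$ to the unit disc produces a factor $r^2$ from the area and a factor $r^{g/4\pi}$ from the Wick ordering. So $n^ZM_i(1)$ has bounded negative moments, by (F1).

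With $\nu=\sum w_iM_i/M_i(1)$, Jensen's inequality gives
$$\log M_X(1)\ge X_0(\nu)+\sum_i\big[w_i\log(M_i(1)/w_i)-\bar X_i\big].$$
If $h$ is harmonic in the caps, the mean value property and the Poincaré inequality give
$$|\nu(h)-\bar h|\le C\sum_i w_i\|\nabla h\|_{L^2(2B_i)}\le Cr\|\nabla h\|_2 .$$
Thus, given the $X_i$, the variable $X_0(\nu)$ is a centered Gaussian of variance at most $C/n$. Each $n\bar X_i$ has bounded variance. Independence now yields $E_XM_X(1)^{-n}\le e^{Cn}n^{(Z-1)n}$, that is, $\log\Xi(n)\le Zn\log n+Cn$. Therefore
$$f(n)\le n^{-1}[\log\Xi(2n)-\log\Xi(n)]\le Z\log n+C .$$

For (ii), smoothing and Lemma 1(i) reduce us to smooth $v$ and $j=1-g^{-1}\Delta v$. Then $|j|=1$, $gGj=v-\bar v$, and $\bar u_j=\langle\log M(1)\rangle_j-\langle\log Y_j\rangle_j$. The first term is a constant, and
$$\langle\log Y_j\rangle_j\le\log\langle Y_j\rangle_j=-\log E_XY_j^{-1}\le\log E_XY_j=\log\int e^{v-\bar v}.\qquad∎$$

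Suppose that $j\ge j_0$, where $j_0$ is a unit atom or the constant $\frac12$. Then $\|u_j-u_{j_0}\|_1=\bar u_j-\bar u_{j_0}$. Since $m_{j+1}\ge1$, Lemma 1(iv) also gives $u_j-u_{j+1}\le\log m_j\le\log m_{j+1}$. Hence
$$\|u_j\|_1+\|\log m_j\|_1\le C\log(|j|+2),\qquad\Sigma_j\le C .\tag{11}$$

We turn to the on-line rule. Define a kernel $\kappa_N$ and its bin size $\xi_N$ by
$$Q_N=\Big(1-\frac1N\Big)Q_{N-1}+\frac1N\kappa_N,\qquad\xi_N^2=\frac14\int|x-x_N|^2\kappa_N(x)\,dx .\tag{12}$$
With the factor $\frac14$, the planar kernel of $(1-\xi^2\Delta)^{-1}$ has bin size $\xi$, as in [2].

**Theorem 1.** *The following hold for every sequence of distinct points and all $N\ge2$, with constants independent of the sequence.*

*(a) Each $\kappa_t$ is a probability density, and $\sum_{t\le N}\xi_t^2\le\frac Zg\log N+C$.*

*(b) For smooth $h$ we have $|Q_N(h)-P_N(h)|\le CN^{-1}\log N$. For each fixed real $t$,*
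$$\Big|\big\langle e^{it\sqrt N(Q(h)-P_N(h))}\big\rangle_{j_N}-e^{-\frac12t^2\operatorname{Var}_{P_N}h}\Big|\le C\,\frac{\log N}{\sqrt N}.$$

Exact Bayesian learning is therefore a recursive kernel estimator in the sense of [9], with kernels that depend on the earlier examples. Every example deposits one positive kernel, which is never revised. By (b), posterior intervals for $Q(h)$ have correct asymptotic coverage and efficient length, for independent examples from any atomless source under which $h$ has positive variance.

*Proof.* The function $\kappa_N=m_{j_N}-m_{j_{N-1}}$ is nonnegative by Lemma 1(iv), and it has mass one because $\int m_j=|j|$. By (7) and (2), with $y=x_{N+1}$,
$$\xi_{N+1}^2=\frac1g\int\big(1-2\pi|x-y|^2\big)K_{j_N}(x,y)\,dx\le\frac{\bar u_{j_{N+1}}-\bar u_{j_N}}g .\tag{13}$$
Summing and using Lemma 2(i) proves (a).

The first claim of (b) follows from (7) and (11). By (10) and (11), $\langle\Phi(\Delta h)^2\rangle\le C\log^2N$. Using $H=M(h)-j_N(h)$ in (6), we get
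$$\langle H^2\rangle=\langle M(h^2)\rangle+g^{-1}\langle H\Phi(\Delta h)\rangle ,$$
so $\langle H^2\rangle\le CN$.

Now center $h$ so that $P_N(h)=0$. Put $W=M(h)/\sqrt N$ and $\varphi(t)=\langle e^{itW}\rangle$. Then (6) with $H=e^{itW}$, and the preceding bound applied to $h^2$, give
$$\varphi'(t)=-\frac tN\langle M(h^2)e^{itW}\rangle+O\Big(\frac{\log N}{\sqrt N}\Big)=-tP_N(h^2)\varphi(t)+O\Big(\frac{|t|+\log N}{\sqrt N}\Big).$$
Integrate this equation. Finally, $\sqrt NQ(h)=WN/M(1)$, and $N/M(1)=1+O(N^{-1/2})$ in $L^2$ for large $N$. ∎

It remains to determine the average performance. From now on the examples are independent, with a continuous positive density $Q^*=e^{-\phi^*}$, and $E$ averages over them. To magnify the neighborhood of a point $x_0$, let $\pi:\mathbb R^2\to S$ be an inverse stereographic projection with $\pi(0)=x_0$ and unit Jacobian at $0$. Put $\pi_\lambda(z)=\pi(z/\sqrt\lambda)$.

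**Theorem 2.** *For every $0<g<8\pi$, the following hold as $N\to\infty$.*

*(a) (Fixed point.) Let $\lambda=NQ^*(x_0)$, and integrate $\Phi\circ\pi_\lambda-Z\log\lambda$ against finitely many functions in $C_c(\mathbb R^2)$. The posterior law of these integrals is a random probability measure. It converges in distribution to a limit that depends on neither $Q^*$ nor $x_0$.*

*(b) (Field.) For bounded $h$ with $\bar h=0$, we have $E\langle|\phi(h)-Z\phi^*(h)|\rangle_{j_N}\to0$.*

*(c) (Bin size.) Uniformly in $y$,*
$$N\,E[\,\xi_{N+1}^2\mid x_{N+1}=y\,]\to\frac{Z}{g\,Q^*(y)} .$$
*In particular, the constant $Z/g$ in Theorem 1(a) is sharp.*

*(d) (Error.) We have $E\int Q^*\log(Q^*/Q_N)\to e(g)$, where $0<e(g)<\infty$ does not depend on $Q^*$.*

The main step is to prove that the examples screen one another. We begin with the fluctuation of the constant mode.

**Lemma 3.** *Let $\eta$ consist of $n$ unit atoms. Suppose that every point of $S$ is at distance less than $r$ from one of them, where $r$ is small. Then for all sources $j\ge\eta$,*
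$$\Sigma_j\le Cr^2\log n,\qquad\sup_y\bar K_j(y)\le Cr\sqrt{\log n}.$$

*Proof.* The function $\omega(d)=\frac g{8\pi}(\frac{d^2}{2r^2}-\log d)$ decreases on $(0,r]$. Put $T=1/(8\pi r^2)$. By (2),
$$-g^{-1}\Delta\,\omega(|\cdot-x_i|)\le\delta_{x_i}-T$$
within distance $r$ of an atom $x_i$. Let $v$ be $\omega$ of the distance to the nearest atom. Locally $v$ is a maximum of such subsolutions, so $-g^{-1}\Delta v\le\eta-T$.

Moreover, $v\ge0$ and $\int e^v\le Cn$. Lemma 2(ii) gives $\bar u_{\eta-T+1}\ge-\log n-C$. By concavity and Lemma 2(i),
$$\Sigma_j\le\Sigma_\eta\le\frac{\bar u_\eta-\bar u_{\eta-T+1}}{T-1}\le Cr^2\log n .$$

Next take $k=1$ and $h=p_s(\cdot,y)$ in (8). The left side is nonnegative, so $\frac d{ds}\Sigma_j(1,p_s(\cdot,y))\ge-g$. By concavity, smoothing and (10), for $s\le1$,
$$\bar K_j(y)\le\limsup_{s'\to0}\Sigma_j(1,p_{s'}(\cdot,y))\le Cs^{-1}\Sigma_j+gs .$$
Choose $s=\min(1,\Sigma_j^{1/2})$ and recall that $\Sigma_j\le C$. ∎

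Let $\eta_\rho$ be a Poisson process of intensity $\rho$, and write $D_yF=F(\eta+\delta_y)-F(\eta)$. We use the perturbation formula, the Mecke formula and the Poincaré inequality [10]:
$$\frac d{dt}EF(\eta_{\rho+tk})=\int k\,ED_yF,\qquad\operatorname{Cov}(F,\eta_\rho(k))=\int k\rho\,ED_yF,\qquad\operatorname{Var}F\le\int\rho\,E(D_yF)^2 .\tag{14}$$

For a large constant intensity $\lambda$, call $\eta_\lambda$ *good* if it has at most $2\lambda$ points and satisfies the hypothesis of Lemma 3 with $r=\lambda^{-1/2}\log\lambda$. A covering argument shows that this fails with probability $O(\lambda^{-p})$ for every $p$. We call such events negligible. By (11) they do not affect the integrated averages below. In particular,
$$E\Sigma_{\eta_\lambda+1/2}\le C\lambda^{-1}\log^3\lambda .\tag{15}$$

Put $U(\lambda)=E\bar u_{\eta_\lambda+1}$ and $\mathcal K_\lambda(x,y)=EK_{\eta_\lambda+1}(x,y)$. By rotation invariance, $\mathcal K_\lambda$ depends only on $|x-y|$.

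**Lemma 4.** *The function $U$ is concave, and*
$$\int\mathcal K_\lambda(x,y)\,dy=U'(\lambda)\le\frac{C\log\lambda}\lambda,\qquad\int|x-y|^2\mathcal K_\lambda(x,y)\,dy\le\frac{C\log^3\lambda}{\lambda^{6/5}} .$$

*Proof.* The identity is (14). Lemma 1(iii) shows that $U'$ decreases, so $U'(\lambda)\le[U(\lambda)-U(0)]/\lambda$, and (11) gives the first bound.

The function $|x-y|^2$ is a sum of four smooth products $k(x)h(y)$, and it vanishes on the diagonal. So (8) and (10) give
$$\iint|x-y|^2K_j(x,y)m_j(y)\,dx\,dy\le C\Sigma_j .\tag{16}$$

We need a lower bound on $m_j$. Let $n=\lfloor\lambda^{1/5}/2\rfloor$, let $j_0$ consist of $n^4$ independent uniform points of weight $n^{-3}$, and put $v=gGj_0$. Since $G$ has mean zero and small exponential moments, for $|t|\le n+1$ and every $z$,
$$Ee^{tv(z)}\le(1+Ct^2n^{-6})^{n^4}\le C .$$
The constant source $n$ has $m_n=n$. Comparing $j_0$ with it in (5) and using Jensen's inequality, we find
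$$\frac n{m_{j_0}(y)}=e^{-v(y)}\frac{\langle Q(e^v)^{-n}\rangle_n}{\langle Q(e^v)^{-n-1}\rangle_{n+\delta_y}}\le e^{-v(y)}\,\langle Q(e^{-nv})\rangle_n\,\langle Q(e^{(n+1)v})\rangle_{n+\delta_y}.$$
Each of the three factors has expectation at most $C$. By Markov's inequality, $m_{j_0}(y)\ge n/C$ with probability at least $\frac12$.

Outside a negligible event, $\eta_\lambda$ dominates $n$ independent copies of $j_0$. By Lemma 1(iv), the set where $m_{\eta_\lambda+1}<n/C$ has expected area $O(\lambda^{-p})$ for every $p$. On this set use (11), and on its complement use (16) and (15). ∎

*Proof of Theorem 2.* We first show that the posterior depends only on the nearby intensity. Let $\rho,\rho'\ge\lambda$ be bounded intensities, and let $b,b'$ be functions with values in $[\frac12,\frac32]$. Couple $j=\eta_\rho+b$ and $j'=\eta_{\rho'}+b'$ below $j^+=\eta_{\rho\vee\rho'}+\frac32$. Then
$$0\le E(u_{j^+}-u_j)(x)\le\int\mathcal K_\lambda(x,y)\,|\rho-\rho'|(y)\,dy+C\lambda^{-1}\log^3\lambda ,\tag{17}$$
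and likewise for $j'$. Indeed, by Lemma 1, raising $b$ to $\frac32$ costs at most $E(u_{\eta_\lambda+3/2}-u_{\eta_\lambda+1/2})$. This is constant in $x$ and is bounded by (15). Raising the intensity then costs at most the integral, by (14) and Lemma 1(iii).

By Lemma 1, (17) bounds the differences of $Eu$ and of $E\log m$ between $j$ and $j'$. Integrated against $2|h|$, it also bounds the mean transport distance between the two laws of $\Phi(h)$, and similarly for several $h$.

Suppose that $|\rho-\rho'|(y)\le C\lambda|y-x_0|$. By Lemma 4 and the Cauchy–Schwarz inequality, the right side of (17) is then $O(\lambda^{-1/11})$ for $|x-x_0|\le C\lambda^{-1/2}$.

Next we derive the renormalization group equation. The Möbius map $\psi=\pi_\lambda\circ\pi_{t\lambda}^{-1}$, with $t\ge1$, has $J(x_0)=t$ and $t^{-1}\le J\le t$. Fix $t_0>1$ such that $b=J+\chi(J-1)$ lies in $[\frac12,\frac32]$ whenever $t\le t_0$. The map turns $\eta_\lambda+1$ into $\eta_{\lambda J}+b$, so by (9),
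$$Eu_{\eta_{\lambda J}+b}=U(\lambda)+Z\log J .$$
Comparing this source with $\eta_{t\lambda}+1$ near $x_0$ gives
$$U(t\lambda)=U(\lambda)+Z\log t+O(\lambda^{-1/11}),\qquad1\le t\le t_0 .\tag{18}$$
The errors are summable along geometric sequences. Hence $U(\lambda)-Z\log\lambda$ converges to a constant $c_g$, and concavity gives $U'(\lambda)\sim Z/\lambda$. The same argument with the second formula of (9) shows that $E\log m_{\eta_\lambda+1}-\log\lambda$ converges to a finite constant, which we call $-e(g)$.

The argument also applies to laws. Let $\Psi_\lambda=\Phi\circ\pi_\lambda+Z\log J_{\pi_\lambda}$, where $J_{\pi_\lambda}$ is the Jacobian of $\pi_\lambda$. This differs from the field in (a) by $o(1)$ on compact sets. Let $\mathcal L_\lambda$ be the distribution of the random law of its test integrals under the source $\eta_\lambda+1$.

The map $\psi$ carries $\Psi_\lambda$ exactly into $\Psi_{t\lambda}$ for the transformed source. The test functions, transported to $S$, have bounded $L^1$ norm and are supported within $C\lambda^{-1/2}$ of $x_0$. So (17) shows that $\mathcal L_\lambda$ and $\mathcal L_{t\lambda}$ are within $O(\lambda^{-1/11})$, when the bounded Lipschitz metric is used at both levels. This metric is complete, so $\mathcal L_\lambda$ converges. By rotation invariance the limit does not depend on $x_0$.

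Now let $q$ be continuous and positive. The kernel $\lambda\mathcal K_\lambda$ has bounded mass and vanishing second moment. So (17), applied to $\lambda q$ and the constant $\lambda q(x_0)$, gives the same limit law for the source $\eta_{\lambda q}+1$, magnified by $\pi_{\lambda q(x_0)}$. It also gives, uniformly on $S$,
$$Eu_{\eta_{\lambda q}+1}=Z\log(\lambda q)+c_g+o(1),\qquad E\log m_{\eta_{\lambda q}+1}=\log(\lambda q)-e(g)+o(1).\tag{19}$$

We return to a fixed number of examples. Let $\eta^\pm$ consist of the first $N^\pm$ examples, where $N^-\le N^+$ are Poisson variables with means $N\pm N^{2/3}$, independent of the examples. Thin $\eta^-$ to a uniform process $\eta_\lambda$ with $\lambda\asymp N$. Outside a negligible event, $\eta_\lambda$ is good and $\eta^-\le j_N\le\eta^+$. Then
$$0\le u_{\eta^++1}-u_{j_N}\le(u_{\eta^++1}-u_{\eta^-+1})+(u_{\eta_\lambda+1}-u_{\eta_\lambda}).$$
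The first bracket has mean $O(N^{-1/3})$, uniformly on $S$. On the good event the second has mean $O(N^{-1}\log^3N)$, by rotation invariance and Lemma 3. By Lemma 1 and (11), the limit law passes to $j_N$, and so does (19), in $L^1(S)$. This proves (a) and the convergence in (d).

For (b), the posterior variance of $\Phi(h)$ tends to zero in mean, by (10) and Lemma 3. By (14) and Lemmas 3 and 4, the variance of $u_{\eta^++1}(h)$ over the data is at most
$$CN\cdot N^{-1/2}\log^{3/2}N\cdot U'(\lambda)+o(1)\to0 .$$
By (19) its mean tends to $-Z\phi^*(h)$. This proves (b).

For (c), consider the measure
$$\nu_N=N\,EK_{j_N}(x,y)\,Q^*(y)\,dx\,dy .$$
Its mass is $N(a_{N+1}-a_N)$, where $a_N=E\bar u_{j_N}=Z\log N+\text{const}+o(1)$. The increments of $a_N$ decrease, so this mass tends to $Z$.

Let $0\le h,k\le1$ be continuous, and put $\rho=(1+\epsilon)NQ^*$. We can arrange $\eta_\rho\ge j_N$ outside a negligible event. Then (14) and Lemma 1(iii) give
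$$Eu_{\eta_{\rho+\epsilon NkQ^*}+1}(h)-Eu_{\eta_\rho+1}(h)\le\epsilon\,\nu_N(h\otimes k)+o(1).$$
By (19) the left side tends to $Z\int h\log(1+\frac{\epsilon k}{1+\epsilon})$. Letting $\epsilon\to0$, we get $\liminf\nu_N(h\otimes k)\ge Z\int hk$. The four such bounds formed from $h,1-h$ and $k,1-k$ add up to the limiting mass $Z$, so each of the four terms converges to its bound. Thus $\nu_N$ converges weakly to $Z\,dx$ on the diagonal.

To make this pointwise, put $A_N(y)=E\int\theta(|x-y|)K_{j_N}(x,y)\,dx$, where $\theta(d)$ is $1$ or $d^2$. We have shown that $NA_NQ^*\to Z\theta(0)$ weakly. If $y$ and $y'$ are close, the small rotation taking $y'$ to $y$ changes $Q^*$ by at most a factor $1+\epsilon$. Outside a negligible event, a rotated sample of size $N'\ge(1+2\epsilon)N$ then contains an unrotated sample of size $N$. For $N'\le2N$, Lemma 1(iii) gives
$$A_{N'}(y')\le A_N(y)+o(1/N).$$
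Averaging over $y'$ bounds $A_N(y)$ from below, and averaging over $y$ bounds $A_{N'}(y')$ from above. With a finite cover of $S$ and $\epsilon\to0$, we find that $NA_N\to Z\theta(0)/Q^*$ uniformly. Now (13) proves (c).

It remains to show that $e(g)>0$. Write $m=m_{\eta_\lambda+1}$. Since $Em=\lambda+1$,
$$E\big[m/\lambda-1-\log(m/\lambda)\big]\to e(g).$$
So $e(g)\ge0$, and equality would imply $E|m/\lambda-1|\to0$.

Let $B$ be a cap of radius $R\lambda^{-1/2}$. By Lemma 1(iv), $D_ym$ is a probability density. Its mean is a symmetric kernel, whose second moment is at most $4U'(\lambda)/g\le C/\lambda$, as in (13). For large fixed $R$, (14) therefore gives
$$\operatorname{Var}m(B)\le\lambda|B|,\qquad\operatorname{Cov}\big(m(B),\eta_\lambda(2B)\big)\ge\tfrac12\lambda|B| ,$$
where $\lambda|B|\to\pi R^2$. If $e(g)=0$, then $m(B)-Em(B)$ tends to zero in $L^1$ while staying bounded in $L^2$. Since $\eta_\lambda(2B)$ has bounded moments, the covariance would tend to zero, a contradiction. ∎

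We close by comparing these results with earlier work. The systematic part of the error in [2, Eq. (16)] is, for $D=2$ and $\delta=1-1/\alpha$,
$$\frac{g(1-\delta)}{8\sin\pi\delta}\,N^{-\delta}\Big[(Q^*)^{-\delta}-\int(Q^*)^{1-\delta}\Big].$$
For $\delta>0$ this vanishes as $N$ grows. Its limit as $\delta\to0$ is $\frac g{8\pi}\phi^*+\text{const}$, and Theorem 2(b) shows that higher loops add nothing to it. The leading bin size of [2] becomes $\xi^2=1/(gNQ^*)$, which Theorem 2(c) multiplies by $Z$. (In [2] the whole action is divided by $g$, so $N$ there corresponds to $gN$ here.) The universal error of [2] has its counterpart in $e(g)$. Since $e(g)>0$, the scale-free learner is efficient for smooth observables, yet it never converges in relative entropy.

The rigorous theory of Gaussian priors on log-densities [11, 12] concerns priors with bounded sample paths and does not cover (3). Periwal [13] related density learning to gravity. The link between normalized chaos and Liouville correlation functions appears in [14]. Liouville theory with a fixed number of insertions was constructed in [6], and $Z$ is the familiar ratio of its quantum and classical background charges. What is new here is the screening of a growing number of random insertions, together with the limit theorems that it yields.

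Several of our tools have antecedents. Lemma 1 is of FKG and GHS type [15], and coupling through a common noise follows the practice of [16]. The negative moment estimate in Lemma 2 is close to the small deviation bounds of [17, 18]. Theorem 2(c) resembles the second moment sum rule of Coulomb systems [19]. Large-volume limits of massless exponential interactions have been studied for a hierarchical Liouville model [20], and for the sinh-Gordon model when the chaos has second moments [21]. The latter work proves exponential decay of correlations, whereas Lemma 4 gives only a moment bound. Neither work treats insertions.

Three questions remain open. We have not evaluated $e(g)$. For $g\ge8\pi$ the prior needs a different renormalization. For $2\alpha=D>2$ the maximum principle behind Lemma 1 is unavailable, and we do not know whether one loop is still exact there.
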